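\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Nearly Optimal Classification with\\ Many Strategically Withheld Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents can hide unfavorable features, the optimal classifier is a minimum cut in a graph whose size is exponential in the number $k$ of features. The known alternatives that scale can be far from optimal. We show that one can have both scale and near-optimality for latent class populations, that is, mixtures of product distributions. Fix the number of latent types, the number of values per feature, a positive lower bound on the rate at which features are naturally missing, and $\eps>0$. In time $k^{1+o(1)}$ we construct an exactly truthful classifier whose expected error is within $\eps$ of the best achievable by any classifier. If the population is unknown, such a classifier can be learned from samples in polynomial time.

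The reason is a compression theorem: every such population is equivalent for strategic classification, up to $\eps$, to one whose number of features does not depend on $k$. Its main ingredient is a dimension-free bound on how the optimal error responds to relative changes in the gaps between types. The same algorithm approximates the truth-leaning equilibrium of the corresponding evidence game.
\end{abstract}

\section{Introduction}

A job applicant may hold dozens of grades, certificates and references, and she decides which of them to show. The employer can verify what is shown, but cannot tell an item that was left out from one that never existed. \citet{KLRZC} formulated the resulting classification problem and proposed three \emph{truthful} methods, under which hiding a feature never helps. {\sc Mincut} is optimal, but its graph has a vertex for every possible data point. {\sc Hill-Climbing} ({\sc HC}) takes the maximum of several classifiers, each of which requires a fixed set of features. {\sc IC-LR} is a linear rule with nonnegative weights. It handles many features, but has no optimality guarantee. Must the principal choose between being optimal and using many features?

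We study this question for a standard model of many noisy measurements of one person. Each agent has one of a few unobserved types, and her features are independent given her type. Without strategic behavior, the optimal classifier is given by Bayes' rule. With it, three types are enough to defeat all three methods.

\begin{example}\label{ex:three}
There are $k$ certificates, half in mathematics and half in writing. Let $\beta=k^{-1/3}$. Half of the applicants should be accepted, and they hold each certificate independently with probability $1/2$. The others should be rejected, and are evenly divided between two types. One type holds each mathematics certificate with probability $1/2+\beta$ and each writing certificate with probability $1/2-\beta$. For the other type the probabilities are reversed.

The optimal error tends to $0$ as $k$ grows. However, {\sc Mincut} needs $2^k$ vertices, every {\sc IC-LR} classifier has error at least $1/4$, and every {\sc HC} ensemble with at most $2^{k^{1/4}}$ members has error at least $1/2-o(1)$.
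\end{example}

In this example a good classifier is easy to guess. In general the features all differ, the types overlap, and one type may be able to imitate several others, each by hiding something different. We give an algorithm for this general case.

\paragraph{Our contributions}
Section~\ref{sec:prelim} gives the model. There are $r$ types and $k$ features. Each feature has $s$ possible values and is naturally missing with probability at least $\rho>0$. The proofs are collected in the Supplement.

\emph{What does the optimal error depend on? (Section~\ref{sec:stability})} It depends only on rough sizes of the gaps between types. If every gap changes by a factor of at most $1+\gamma$, the optimal error changes by $O(\sqrt{\gamma\log(r/\gamma)}/\rho)$, whatever $k$ and $s$ are (Theorem~\ref{thm:stability}). This holds even though the two populations may be almost disjoint in total variation.

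\emph{Can we match {\sc Mincut} with many features? (Section~\ref{sec:compress})} Yes, and this is our main result. For fixed $r,s,\rho,\eps$, the $k$ features can be replaced by a constant number of synthetic ones while changing the optimal error by at most $\eps$. Running {\sc Mincut} on these gives a truthful classifier for the original population with expected excess error at most $\eps$. It can be built and evaluated in time $k^{1+o(1)}$ (Theorem~\ref{thm:main}). To our knowledge, no algorithm polynomial in $k$ was known even for $r=3$ and $s=1$.

\emph{What if the population is unknown, or the principal cannot commit? (Section~\ref{sec:more})} The same guarantee can be reached from samples in polynomial time (Theorem~\ref{thm:learning}). We can also approximate the equilibrium of the game in which the principal simply acts on her beliefs (Corollary~\ref{cor:equilibrium}).

\emph{When are simpler classifiers enough? (Section~\ref{sec:more})} With two types, a classifier of the {\sc IC-LR} form is exactly optimal (Proposition~\ref{prop:two}). With any number of types, an ensemble of at most $r^2$ such classifiers matches the optimum for a random $\Theta(1/\log r)$ fraction of the features (Theorem~\ref{thm:many}).

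\paragraph{Related work}
The problem belongs to strategic classification \citep{HMPW} and to mechanism design with partial verification \citep{GL}. The closest works are \citet{KLRZC} and its companion \citep{ZCC21}, whose optimal algorithms take time polynomial in the number of data points. We use their algorithm as our last step. The directed distance that we use to compare two distributions is from \citet{ZCC19}. For $s=1$ and uniformly distributed inputs, a nearly optimal truthful classifier can be learned for arbitrary labels in time $2^{\widetilde O(\sqrt k/\eps)}$ \citep{LV}.

In economics, the model is a many-signal version of that of \citet{Dye}, and an instance of the evidence games of \citet{GR} and \citet{HKP}. General constructions of the equilibrium, such as that of \citet{Jiang}, operate on the whole evidence space. \citet{Gao} notes that this is infeasible for large data sets. She solves a continuum limit with identically distributed observations, in which sampling noise vanishes. We allow all features to differ and keep the sampling noise.

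Without withholding, computing the optimal error amounts to computing a total variation distance. Approximation schemes are known for product distributions \citep{FGJW} and for their mixtures \citep{FFYZ,BCFM}. That problem depends on a data point only through its likelihoods, and ours does not. Suppose that each feature is a pass, a fail or missing, and that the posterior is determined by the number $d$ of passes minus fails. Withholding can move $d$ in either direction, so a truthful function of $d$ is constant on $|d|<k$.

One of our steps, Lemma~\ref{lem:shrink}, is a comparison of experiments in the sense of \citet{LeCam}. It uses the classical device of adding uniform noise to counts and taking square roots \citep{Carter}. What it adds is that the comparison respects withholding in both directions, at every scale of the parameters. Rounding independent variables into few classes is also familiar from anonymous games \citep{DP}, where the error is controlled in total variation.

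\section{Preliminaries}\label{sec:prelim}

\paragraph{Withholding}
We use the model of \citet{KLRZC}. Data points lie in $\X=([s]\cup\{*\})^k$, where $*$ means missing. We write $x\to x'$ if $x'$ is obtained from $x$ by replacing some entries with $*$. For a population $\cD$ on $\X\times\{0,1\}$, the error of a classifier $f:\X\to\{0,1\}$ is
\[
\ell_\cD(f)=\Pr_{(x,y)\sim\cD}\Big[y\ne\max_{x':\,x\to x'}f(x')\Big].
\]
Let $\ell^*_\cD$ be its minimum over all classifiers. A \emph{score} is a function $h:\X\to[0,1]$ with $h(x)\ge h(x')$ whenever $x\to x'$. A \emph{truthful} classifier is a score with values in $\{0,1\}$. \citet{KLRZC} show that $\ell^*_\cD$ is attained by a truthful classifier, and that {\sc Mincut} finds one in time $\mathrm{poly}(|\X|)$.

\paragraph{Latent class populations}
An agent has type $a\in[r]$ with probability $\pi_a$. Given her type, her label and her features are mutually independent. The label is $1$ with probability $\eta_a$, and feature $i$ equals $j\in[s]\cup\{*\}$ with probability $p^a_{ij}$. Let $P_a$ be the resulting product distribution on $\X$. We call $P=(P_a)_{a\in[r]}$ a \emph{feature model}. It has \emph{floor} $\rho$ if $p^a_{i*}\ge\rho$ for all $a$ and $i$. Natural missingness may depend on the type and on the feature.

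Write $\mu(h)=\E_{x\sim\mu}h(x)$, and put $c_a=\pi_a(2\eta_a-1)$. A truthful $f$ has error $\Pr[y=1]-V_P(f)$, where
\[
V_P(h)=\sum_a c_aP_a(h).
\]
From now on $c$ may be any vector with $\sum_a|c_a|\le1$. Type $a$ is \emph{good} if $c_a>0$ and \emph{bad} otherwise. Let $V^*_P$ be the maximum of $V_P$ over scores. Thresholding a score at a uniformly random level gives a truthful classifier with the same expected value. So $V^*_P$ is attained by a truthful classifier, and {\sc Mincut} finds one for any $c$.

\paragraph{Directed distance}
For distributions $\mu,\nu$ on $\X$, let
\[
\Delta(\mu,\nu)=\max_{\text{scores }h}\big(\nu(h)-\mu(h)\big).
\]
This measures how badly $\mu$ fails to imitate $\nu$. It is at most the total variation distance, and it is zero if $\nu$ can be obtained from $\mu$ by erasing entries. As a maximum of linear functions of $\nu-\mu$, it is jointly convex and obeys the triangle inequality. Changing one factor at a time shows that it is subadditive over products.

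\section{Stability of the Optimal Error}\label{sec:stability}

We begin with pairs of types. With the convention $0/0=0$, define
\[
D_P(a,b)=\sum_{i\in[k]}\sum_{j\in[s]}\frac{(p^b_{ij}-p^a_{ij})_+^2}{p^b_{ij}}.
\]
Only the values that type $a$ holds less often than type $b$ contribute, since a surplus can be hidden. If this sum is large, a linear rule separates the two types. If it is small, no truthful rule favors $b$ over $a$ by much.

\begin{lemma}\label{lem:pair}
Let $D=D_P(a,b)$.
\begin{enumerate}
\item[(i)] There is an explicit truthful classifier $g_{ab}(x)=\one[\sum_iw_i(x_i)\ge t]$ with $P_a(g_{ab})\le e^{-D/10}$ and $P_b(g_{ab})\ge1-e^{-D/10}$.
\item[(ii)] If $P$ has floor $\rho$, then $\Delta(P_a,P_b)\le\sqrt{D/(2\rho)}$.
\end{enumerate}
\end{lemma}

Next we need a way to carry classifiers from one feature model to another. The natural way is to convert the data by a single map that respects withholding. That is too restrictive for us, so we let the conversion depend on the agent's type. A map $\Phi:\X\to\X'$ is \emph{monotone} if $x\to x'$ implies $\Phi(x)\to\Phi(x')$.

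\begin{definition}[Translation]
Let $P$ and $P'$ be feature models on $\X$ and $\X'$ with the same types, and let $L\in[0,\infty]$. An \emph{$(L,\delta)$-translation} from $P$ to $P'$ is a family of random maps $\Phi_a:\X\to\X'$, every realization of which is monotone, such that for each type $a$:
\begin{enumerate}
\item[(T1)] for $x\sim P_a$, the law of $\Phi_a(x)$ is within $\delta$ of $P'_a$ in total variation;
\item[(T2)] $\E_{x\sim P_a}\max_{b:\,D_P(a,b)\le L}\Delta(\Phi_a(x),\Phi_b(x))\le\delta$.
\end{enumerate}
In (T2), $\Delta$ is applied to the laws of the two outputs with $x$ fixed.
\end{definition}

The principal does not know the type, so she tries every good type and gives the agent the best result. Condition (T2) says that type $a$ gains little from being treated as a type $b$ with $D_P(a,b)\le L$. The remaining pairs are handled by the truthful test
\[
g_b=\prod_{a:\,D_P(a,b)>L}g_{ab}.
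\]
Given a score $h'$ on $\X'$, draw $N$ independent copies $\Phi_{b,1},\dots,\Phi_{b,N}$ of each $\Phi_b$, once and for all. The \emph{pullback} of $h'$ is
\begin{equation}\label{eq:pullback}
h(x)=\max_{b\text{ good}}\; g_b(x)\cdot\frac1N\sum_{t=1}^Nh'(\Phi_{b,t}(x)),
\end{equation}
where an empty maximum is $0$.

\begin{lemma}\label{lem:transfer}
The pullback through an $(L,\delta)$-translation is always a score, and
\[
\E V_P(h)\ge V_{P'}(h')-2\delta-re^{-L/10}-\sqrt{r/N}.
\]
In particular, $V^*_P\ge V^*_{P'}-2\delta-re^{-L/10}$.
\end{lemma}

We call $2\delta+re^{-L/10}$ the \emph{cost} of the translation.

\begin{definition}[Similar models]
Put $p^0_{ij}=p'^{\,0}_{ij}=0$. Feature models $P$ and $P'$ on the same space are \emph{$\gamma$-similar} if, for all $i\in[k]$, $j\in[s]$ and $a,b\in\{0,\dots,r\}$, there is a $\lambda\in[(1+\gamma)^{-1},1+\gamma]$ with
\[
p'^{\,a}_{ij}-p'^{\,b}_{ij}=\lambda\,(p^a_{ij}-p^b_{ij}).
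\]
\end{definition}

\begin{theorem}\label{thm:stability}
Let $P$ and $P'$ have floor $\rho$ and be $\gamma$-similar, where $0<\gamma\le\rho/2$. Then there are explicit translations in both directions with cost at most $21\sqrt{\gamma\ln(r/\gamma)}/\rho$. Hence $|V^*_P-V^*_{P'}|$ is at most this quantity.
\end{theorem}

The translation redraws a small random fraction of the features from a correcting distribution that depends on the type. The correction preserves the sign and the rough size of every gap. So if $D_P(a,b)$ is moderate, type $a$ can imitate type $b$ almost perfectly on the redrawn features.

\section{The {\sc Compress} Classifier}\label{sec:compress}

In this section, constants in $O(\cdot)$ may depend on $r$, $s$ and $\rho$. Theorem~\ref{thm:stability} lets us sort the features into a few groups and treat the members of each group as \emph{identical}, meaning that $p^a_{ij}$ does not depend on $i$. The next lemma makes each group small.

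\begin{lemma}\label{lem:shrink}
Let $n\ge m$, with $m$ sufficiently large in terms of $r,s,\rho$. For every model $P$ with $n$ identical features and floor $\rho$, there is an explicit model $Q$ with $m$ identical features and floor $\rho-O(m^{-2/5})$, together with explicit $(\infty,O(m^{-1/25}))$-translations in both directions.
\end{lemma}

The idea is to look at the square root of the number of times each value occurs. On that scale, each type's count has fluctuations of order one. We keep a window around each type's mean unchanged and contract the space between windows. This is an increasing bijection, so both it and its inverse respect withholding.

Grouping and shrinking together take $k$ features to at most $\sqrt k$, and Algorithm~\ref{alg} repeats them. Features are grouped by their \emph{$\gamma$-signature}, defined as follows. For each $j\in[s]$, record the order of the numbers $p^1_{ij},\dots,p^r_{ij}$, breaking ties by index. Together with $0$, these numbers form $r$ consecutive gaps. For each gap $z$, record whether $z=0$, and if not, record $\lfloor\log_{1+\gamma}(1/z)\rfloor$.

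\begin{algorithm}[ht]
\caption{{\sc Compress}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a feature model $P$, weights $c$, and parameters $K,N$. Let $\alpha=1/(400rs)$.
\WHILE{the current model has $k'>K$ features}
\STATE 1. Round every $p^a_{ij}$ with $j\in[s]$ down to a multiple of $1/k'^2$, moving the excess to $*$.
\STATE 2. Group the features by $k'^{-\alpha}$-signature. Give each the parameters of the first in its group.
\STATE 3. Shrink every group larger than $m=\lceil k'^{1/4}\rceil$ to $m$ features, using Lemma~\ref{lem:shrink}.
\ENDWHILE
\STATE Run {\sc Mincut} on the final model $P^\circ$.
\STATE Pull its output back through each Step 3 and Step 2 in reverse order, using \eqref{eq:pullback}.
\STATE {\bf Return:} the resulting score, thresholded at one uniformly random level.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $r,s\ge1$ and $\rho,\eps\in(0,1)$. There is a $K=O(\eps^{-1200rs})$ such that, for every $k$ and every feature model $P$ with floor $\rho$, {\sc Compress} with a suitable $N$ has the following properties.
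\begin{enumerate}
\item[(a)] The model $P^\circ$ has at most $K$ features and does not depend on $c$. For every $c$, we have $|V^*_P-V^*_{P^\circ}|\le\eps$.
\item[(b)] The output $f$ is always truthful, and $\E V_P(f)\ge V^*_P-\eps$. In particular, for a latent class population $\cD$,
\[
\E\,\ell_\cD(f)\le\ell^*_\cD+\eps.
\]
\item[(c)] The algorithm takes time $k^{1+o(1)}+2^{O(K)}$, and $f$ can be evaluated in time $k^{1+o(1)}$.\footnote{We count arithmetic operations, comparisons, floors, roots, logarithms and draws of uniform random numbers at unit cost.}
\end{enumerate}
\end{theorem}

Randomness is used only to build $f$. The classifier itself is deterministic, and it stays truthful when agents know all of the random choices. The term $2^{O(K)}$ does not depend on $k$, but it is enormous. The theorem settles the dependence on the number of features, and we do not propose it as a practical method.

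\paragraph{Mandatory features}
The population may also have features that are never missing and that are independent of the remaining features and the label given the type. The principal rejects any report that omits one. Their values affect only the weights $c$, so she can keep $P^\circ$ and carry out the last three lines of the algorithm with the posterior weights.

\section{Learning, Equilibria and Simpler Classifiers}\label{sec:more}

\paragraph{Learning from samples}
As in \citet{KLRZC}, we assume that the training data are reported truthfully. The types are not observed, and need not be identifiable.

\begin{theorem}\label{thm:learning}
Fix $r,s,\rho,\eps$. There is an algorithm that draws independent samples from an unknown latent class population $\cD$ with floor $\rho$, runs in time $\mathrm{poly}(k)$, and outputs a truthful classifier $f$ with $\E\,\ell_\cD(f)\le\ell^*_\cD+\eps$.
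\end{theorem}

\paragraph{Equilibrium without commitment}
Suppose that the principal announces no classifier, and instead rewards each report with her posterior probability that $y=1$. \citet{HKP} show that the truth-leaning equilibria of a finite evidence game have a unique outcome, which is that of the optimal mechanism. For quadratic loss, this means that an agent with data $x$ receives $h^*(x)$, where $h^*$ minimizes $\E(h(x)-y)^2$ over scores.

\begin{corollary}\label{cor:equilibrium}
For fixed $r,s,\rho,\eps$ and a given latent class population with floor $\rho$, one can construct in time $k^{1+o(1)}$ a score $h$ with $\E(h(x)-h^*(x))^2\le\eps$. The expectation is over $x$ and the construction.
\end{corollary}

\paragraph{Two types}
Example~\ref{ex:three} has the fewest types for which linear rules can fail. The next statement follows from the least favorable pair argument of \citet{HS}. A related observation for several senders and two states appears in \citet{KLS}.

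\begin{proposition}\label{prop:two}
If $r=2$ and the floor is positive, some optimal classifier has the form $\one[\sum_iw_i(x_i)\ge t]$ with $w_i(j)\ge w_i(*)=0$.
\end{proposition}

\paragraph{Many types}
When $r$ or $s$ is large, we can take a minimum cut over the types and enforce it with the tests $g_b$. This is fully polynomial, but the benchmark is weaker.

\begin{theorem}\label{thm:many}
Let $\cD$ be a latent class population with $r\ge2$ types and floor $\rho$, and let $\eps\in(0,1)$. Let $T$ contain each feature independently with probability $\theta=\rho\eps^2/(5\ln(r/\eps))$, and let $\cD|_T$ be the population with only these features. In time $\mathrm{poly}(k,r,s)$ one can find a set $B$ of good types such that, with $L=10\ln(r/\eps)$,
\[
\ell_\cD\Big(\max_{b\in B}g_b\Big)\le\E_T\,\ell^*_{\cD|_T}+2\eps.
\]
\end{theorem}

\section{Conclusion}

For latent class populations, the exponential size of {\sc Mincut} can be avoided. A constant number of synthetic features captures the whole strategic problem, and a nearly optimal truthful classifier can be found in almost linear time.

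We do not know whether the full optimum can be approximated in time polynomial in $r$, as it can without withholding. Our main theorem also needs a bounded number of values per feature and a positive floor, and we do not know whether either is necessary. Theorem~\ref{thm:stability} has no dependence on $s$ and only a logarithmic one on $r$, so it may help with the first two of these questions.

\appendix
\section*{Supplement}
\section{Proofs of the Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
(i) Put $w_i(j)=(p^b_{ij}-p^a_{ij})_+/p^b_{ij}\in[0,1]$ and $w_i(*)=0$. Let $S(x)=\sum_iw_i(x_i)$, so that $P_b(S)-P_a(S)=D$. Since $p^a_{ij}<p^b_{ij}$ whenever $w_i(j)>0$, the variance of $S$ under either type is at most $\sum_{i,j}p^b_{ij}w_i(j)^2=D$. Let $t$ be the midpoint of the two means. For $D>0$, Bernstein's inequality bounds each error probability by
\[
\exp\Big(-\frac{D^2/4}{2D+D/3}\Big)\le e^{-D/10}.
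\]
For $D=0$ the claim is trivial.

(ii) Let $\tilde P$ be the product distribution with $\tilde p_{ij}=\min(p^a_{ij},p^b_{ij})$ for $j\in[s]$ and the remaining mass on $*$. It is obtained from $P_a$ by erasing entries, so $\Delta(P_a,\tilde P)=0$. Let $D_i$ be the contribution of feature $i$ to $D$. By Cauchy--Schwarz,
\[
\chi^2(\tilde p_i\,\|\,p^b_i)=D_i+\frac{\big(\sum_{j\in[s]}(p^b_{ij}-p^a_{ij})_+\big)^2}{p^b_{i*}}\le D_i+\frac{D_i(1-p^b_{i*})}{p^b_{i*}}\le\frac{D_i}{\rho}.
\]
Hence $\mathrm{KL}(\tilde P\|P_b)\le D/\rho$. Pinsker's inequality and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
A score composed with a monotone map is a score. So are averages, products and maxima of scores. Thus $h$ is a score.

Let $\tau=re^{-L/10}$ and $u_b(x)=\E\,h'(\Phi_b(x))$. Let $\hat u_b(x)$ be the corresponding average of $N$ copies in \eqref{eq:pullback}. By (T1), $|P_b(u_b)-P'_b(h')|\le\delta$ for every type $b$.

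Let $b$ be good. Then $h\ge\hat u_b-(1-g_b)$, and $P_b(1-g_b)\le\tau$ by Lemma~\ref{lem:pair}(i). Hence
\[
\E P_b(h)\ge P'_b(h')-\delta-\tau.
\]

Now let $a$ be bad. Call $b$ \emph{near} if $D_P(a,b)\le L$ and \emph{far} otherwise. For far $b$ we have $g_b\le g_{ab}$. For near $b$ we use $u_b(x)\le u_a(x)+\Delta(\Phi_a(x),\Phi_b(x))$. Therefore
\[
h(x)\le u_a(x)+\max_{b\text{ near}}\Delta(\Phi_a(x),\Phi_b(x))+\sum_{b\text{ far}}g_{ab}(x)+\max_b|\hat u_b(x)-u_b(x)|.
\]
Each $\hat u_b(x)$ has variance at most $1/N$, so the last term has expectation at most $\sqrt{r/N}$. By (T1), (T2) and Lemma~\ref{lem:pair}(i),
\[
\E P_a(h)\le P'_a(h')+2\delta+\tau+\sqrt{r/N}.
\]
Multiplying by the weights and summing gives the first claim. For the second, take $h'$ optimal and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Similarity is symmetric, so it suffices to translate from $P$ to $P'$. Put $\theta=2\gamma/\rho\le1$. For $j\in[s]\cup\{*\}$ define
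\[
q^a_{ij}=p^a_{ij}+\frac{p'^{\,a}_{ij}-p^a_{ij}}{\theta},
\qquad\text{so that}\qquad
p'^{\,a}_{ij}=(1-\theta)p^a_{ij}+\theta q^a_{ij}.
\]
For each $a$ and $i$, these numbers sum to $1$. Put $q^0_{ij}=0$. For $j\in[s]$ and $a,b\in\{0,\dots,r\}$, similarity gives
\[
q^a_{ij}-q^b_{ij}=\Big(1+\frac{\lambda-1}{\theta}\Big)(p^a_{ij}-p^b_{ij}),
\qquad\text{where}\quad\Big|\frac{\lambda-1}{\theta}\Big|\le\frac\rho2\le\frac12.
\]
Taking $b=0$ shows that $q^a_{ij}\ge p^a_{ij}/2$ and that $\sum_{j\in[s]}q^a_{ij}\le(1+\rho/2)(1-\rho)\le1-\rho/2$. So the $q^a_{ij}$ define a feature model $Q$ with floor $\rho/2$. In passing from $P$ to $Q$, each difference keeps its sign and grows by a factor of at most $3/2$. It follows that
\[
D_Q(a,b)\le2\cdot(3/2)^2D_P(a,b)\le5D_P(a,b).
\]

To draw $\Phi_a$, let $T$ contain each feature independently with probability $\theta$, and draw $z\sim Q_a$. The map overwrites $x_i$ with $z_i$ for every $i\in T$. It is monotone, and it carries $P_a$ exactly to $P'_a$.

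Suppose that $D_P(a,b)\le L$. Given $T$, the outputs $\Phi_a(x)$ and $\Phi_b(x)$ agree outside $T$. Convexity of $\Delta$, Lemma~\ref{lem:pair}(ii) for the restricted model $Q|_T$, and Jensen's inequality give, for every $x$,
\[
\Delta(\Phi_a(x),\Phi_b(x))\le\E_T\sqrt{\frac{D_{Q|_T}(a,b)}{\rho}}\le\sqrt{\frac{5\theta L}{\rho}}=\frac{\sqrt{10\gamma L}}{\rho}.
\]
Take $L=10\ln(r/\gamma)$. The cost is at most $20\sqrt{\gamma\ln(r/\gamma)}/\rho+\gamma$. Since $\gamma\le1/2\le\ln(r/\gamma)$, this is at most the stated bound. The last claim follows from Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
We drop the index $i$. Put $R=m^{1/50}$ and $G=R^5$.

\smallskip\noindent\emph{The smaller model.}
For $j\in[s]$, let $u^a_j=\sqrt{np^a_j}$. Let $\psi_j$ be the continuous piecewise linear bijection of $[0,\infty)$ with $\psi_j(0)=0$ and the following slopes. The slope is $1$ within distance $G$ of any of $0,u^1_j,\dots,u^r_j$, and is $\sqrt{m/n}$ elsewhere. Define
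\[
v^a_j=\psi_j(u^a_j),\qquad q^a_j=(v^a_j)^2/m,\qquad q^a_*=1-\sum_{j\in[s]}q^a_j.
\]
The windows have total length at most $(2r+1)G$, so
\begin{equation}\label{eq:pq}
0\le\sqrt{q^a_j}-\sqrt{p^a_j}\le(2r+1)G/\sqrt m=O(m^{-2/5}).
\end{equation}
Hence the $q^a_j$ define a model $Q$ with floor $\rho-O(m^{-2/5})\ge\rho/2$. The construction also ensures the following.
\begin{itemize}
\item Either $v^a_j=u^a_j\le G$, or both $u^a_j$ and $v^a_j$ exceed $G$.
\item $\psi_j(u^a_j+w)=v^a_j+w$ whenever $|w|\le G$ and $u^a_j+w\ge0$.
\end{itemize}

\smallskip\noindent\emph{Comparing the counts.}
Fix a type $a$ and drop it from the notation. Let $Z_j$ be the number of features with value $j$ under $P_a$. Let $Y_j=\sqrt{Z_j+U_j}$, where the $U_j$ are independent and uniform on $[0,1)$. Define $Z'$ and $Y'$ in the same way under $Q_a$. We claim that $Y-u$ and $Y'-v$ are within $O(R^{-2})$ in total variation.

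If $|Y_j-u_j|>R$, then $|Y_j^2-u_j^2|\ge R\max(u_j,R)$. Also $\E(Y_j^2-u_j^2)^2\le u_j^2+1$. By Markov's inequality, $Y-u$ lies in the cube $[-R,R]^s$ except with probability $2s/R^2$. The same holds for $Y'-v$. It therefore suffices to show that on this cube the two densities agree up to a factor $\exp(O(R^{-2}))$.

Write $\Poi(\mu;t)=e^{-\mu}\mu^t/t!$. For $w$ in the cube, put $y=u+w$, $t_j=\lfloor y_j^2\rfloor$ and $t_*=n-\sum_jt_j$. If some $y_j$ is negative, then $u_j=v_j$ and both densities vanish at $w$. Otherwise, since a multinomial vector is a Poisson vector conditioned on its sum, the density of $Y-u$ at $w$ is
\begin{equation}\label{eq:density}
\prod_{j\in[s]}2y_j\Poi(u_j^2;t_j)\;\cdot\;\frac{\Poi(np_*;t_*)}{\Poi(n;n)}.
\end{equation}
The density of $Y'-v$ is the same expression with $(m,q,v)$ in place of $(n,p,u)$. We compare the factors using Stirling's formula. For $\mu\ge1$ and an integer $t=\mu+z\sqrt\mu$ with $|z|\le\sqrt\mu/2$, it gives
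\[
\Poi(\mu;t)=\frac1{\sqrt{2\pi\mu}}\exp\Big(-\frac{z^2}2+O\Big(\frac{1+|z|^3}{\sqrt\mu}\Big)\Big).
\]

If $u_j\le G$, the two $j$-th factors are equal. If $u_j>G$, then $z=2w_j+O(R^2/G)$ and $y_j/u_j=1+O(R/G)$. The $j$-th factor is then
\[
\sqrt{2/\pi}\,\exp\big(-2w_j^2+O(R^3/G)\big).
\]
This holds in both models, and $R^3/G=R^{-2}$.

For the last factor, $t_*-np_*=-2\sum_ju_jw_j+O(R^2)$. So this factor equals
\[
p_*^{-1/2}\exp\Big(-\frac2{p_*}\Big(\sum_j\sqrt{p_j}\,w_j\Big)^2+O(R^3/\sqrt n)\Big),
\]
and the same formula holds with $(m,q)$. By \eqref{eq:pq} and the floors, replacing $p$ by $q$ changes the logarithm of the main term by $O(R^2m^{-2/5})=O(R^{-18})$. Also $R^3/\sqrt n\le R^3/\sqrt m=R^{-22}$. This proves the claim.

We can therefore couple the two models so that, except with probability $O(R^{-2})=O(m^{-1/25})$, the vectors $Y-u$ and $Y'-v$ are equal and lie in the cube. On this event $\psi_j(Y_j)=Y'_j$, and so
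\begin{equation}\label{eq:coupled}
\lfloor\psi_j(Y_j)^2\rfloor=Z'_j\quad\text{and}\quad\lfloor\psi_j^{-1}(Y'_j)^2\rfloor=Z_j\qquad\text{for all }j\in[s].
\end{equation}

\smallskip\noindent\emph{The translations.}
To draw $\Phi_a$, draw $U_1,\dots,U_s$ and a uniform permutation of $[m]$. Reserve disjoint blocks of $[m]$, with block $j$ of size $\lfloor m(q^a_j+q^a_*/s)\rfloor$. Given $x$ with counts $Z$, compute
\[
\tilde Z_j=\big\lfloor\psi_j\big(\sqrt{Z_j+U_j}\big)^2\big\rfloor.
\]
Write $j$ in the first $\tilde Z_j$ places of block $j$. If the block is too short, fill all of it, and call this an \emph{overflow}. Write $*$ everywhere else and apply the permutation. Erasing entries of $x$ can only decrease each $\tilde Z_j$, so every realization is monotone.

Without an overflow, the output is a uniformly random string with counts $\tilde Z$. Under $Q_a$ the string is also uniform given its counts $Z'$, and these exceed a block size with probability $O(1/m)$ by Chebyshev's inequality. Together with \eqref{eq:coupled}, this proves (T1) with $\delta=O(m^{-1/25})$. It also shows that $\Phi_a$ overflows with probability $O(m^{-1/25})$ when $x\sim P_a$.

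For (T2), fix $x$ and $U$, and note that $\tilde Z$ does not depend on the type. Suppose that $\Phi_a$ does not overflow. Then $\Phi_a(x)$ is a uniform string with counts $\tilde Z$, while $\Phi_b(x)$ is a uniform string with fixed counts that are at most $\tilde Z$. Erasing uniformly chosen occurrences of each value turns the first law into the second, so their directed distance is zero. By convexity, $\max_b\Delta(\Phi_a(x),\Phi_b(x))$ is at most the probability over $U$ that $\Phi_a$ overflows at $x$. Averaging over $x\sim P_a$ gives (T2).

The translation from $Q$ to $P$ is the same, with $\psi_j^{-1}$ and $(n,p)$ in place of $\psi_j$ and $(m,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=C\eps^{-3/\alpha}=C\eps^{-1200rs}$, where $C$ is sufficiently large in terms of $r,s,\rho$. If $k\le K$, the algorithm is just {\sc Mincut}. So assume $k>K$.

\smallskip\noindent\emph{One round.}
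Consider a round that starts with $k'>K$ features and floor at least $\rho/2$. Put $\gamma=k'^{-\alpha}\le\rho/4$.

Step 1 does not lower the floor, and it moves each $P_a$ by at most $s/k'$ in total variation. It therefore changes the value of every score by at most $s/k'$, which we count as its cost.

After Step 1, every nonzero gap lies in $[k'^{-2},1]$. The number of groups is thus at most
\[
M=(r!)^s\big(2+\log_{1+\gamma}k'^2\big)^{rs}=O\big((k'^{\alpha}\log k')^{rs}\big)=O(k'^{1/200}).
\]
Every difference in the definition of similarity is, up to sign, a sum of consecutive gaps. Hence the models before and after Step 2 are $\gamma$-similar, and this step does not lower the floor. Theorem~\ref{thm:stability} gives translations in both directions with cost $O(k'^{-\alpha/3})$.

In Step 3, apply the maps of Lemma~\ref{lem:shrink} independently to the large groups, and the identity to the others. Total variation and $\Delta$ are subadditive over products. So this gives translations in both directions with $L=\infty$ and cost $O(Mm^{-1/25})=O(k'^{-1/200})$. The floor drops by $O(m^{-2/5})=O(k'^{-1/10})$.

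In all, the round costs $O(k'^{-\alpha/3})$ in each direction and leaves at most $Mm\le\sqrt{k'}$ features.

\smallskip\noindent\emph{All rounds.}
Counted from the last round backward, the rounds start with at least $K,K^2,K^4,\dots$ features. The same is true of every initial sequence of rounds. So the floor drops by $O(K^{-1/10})\le\rho/2$ over any such sequence, which justifies the assumption above by induction. The number of rounds is $J=O(\log\log k)$. The total cost in each direction is $O(K^{-\alpha/3})\le\eps/4$. Lemma~\ref{lem:transfer} now gives $|V^*_P-V^*_{P^\circ}|\le\eps/4$. The loop never reads $c$, so (a) holds.

Take $N=\lceil r(8J/\eps)^2\rceil$. There are $2J$ pullbacks, each with fresh randomness. By Lemma~\ref{lem:transfer}, each loses at most its cost plus $\eps/(8J)$ in expectation. Each also produces a score, so $f$ is truthful. Therefore
\[
\E V_P(f)\ge V^*_{P^\circ}-\eps/4-\eps/4\ge V^*_P-\eps,
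\]
which is (b).

Each round sorts at most $k$ signatures and stores $O(N)$ maps and tests of size $O(k)$. {\sc Mincut} takes time $2^{O(K)}$, and its output is stored as a table. Evaluating a pullback takes $O(Nk)$ operations and at most $rN$ calls to the next score. So evaluating $f$ takes time
\[
O\big(JNk\,(rN)^{2J}\big)=k\exp\big(O(J\log(2J/\eps))\big)=k^{1+o(1)}.
\]
This proves (c).
\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
We use the following theorem of \citet{FOS}. Fix the number $r$ of components and the alphabet size. Given samples from a mixture of $r$ product distributions on $n$ coordinates, one can output in time $\mathrm{poly}(n/\xi)$ a mixture of $r$ product distributions that, with probability at least $1-\xi$, is within KL divergence $\xi$ of it.

Let $\theta\le\rho/4$ be a small constant. Treat the label as one more coordinate, and map any value of that coordinate other than $1$ to $0$ in the learned mixture. By Pinsker's inequality, we obtain a latent class population $\hat\cD$ that is within $\theta$ of $\cD$ in total variation with probability at least $1-\theta$.

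The population $\hat\cD$ need not have a positive floor. Let $\cD_\theta$ and $\hat\cD_\theta$ be obtained from $\cD$ and $\hat\cD$ by erasing each feature independently with probability $\theta$. Then $\hat\cD_\theta$ has floor $\theta$. Apply Theorem~\ref{thm:main} to it with accuracy $\theta$, obtaining $\hat f$. Draw one set $T$ containing each feature independently with probability $\theta$. Let $f$ erase the features in $T$ and then apply $\hat f$. This classifier is truthful.

If learning succeeded, then $\cD_\theta$ and $\hat\cD_\theta$ are within $\theta$ in total variation, and so
\[
\E\,\ell_\cD(f)=\E\,\ell_{\cD_\theta}(\hat f)\le\ell^*_{\hat\cD_\theta}+2\theta\le\ell^*_{\cD_\theta}+3\theta.
\]
The feature models of $\cD$ and $\cD_\theta$ have floor $\rho$ and are $2\theta$-similar. By Theorem~\ref{thm:stability}, the expected excess error, including the failure event, is at most
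\[
4\theta+21\sqrt{2\theta\ln(r/(2\theta))}/\rho.
\]
This is below $\eps$ for small enough $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equilibrium}]
Let $n=\lceil3/\eps\rceil$ and $t_l=(l-1/2)/n$ for $l\in[n]$. Put $V^l(f)=\E[(y-t_l)f(x)]$, which corresponds to the weights $c_a=\pi_a(\eta_a-t_l)$. Use Theorem~\ref{thm:main} to find a truthful $f_l$ within $1/n$ of the maximum of $V^l$ in expectation. Let $h=\frac1n\sum_lf_l$.

The $u$ smallest levels sum to $u^2/(2n)$, so $h^2\le\frac2n\sum_lt_lf_l$ pointwise. Thus
\[
\E_{x,y}(h-y)^2\le\E y^2-\frac2n\sum_lV^l(f_l).
\]
If each $f_l$ is replaced by the truthful classifier $\one[h^*\ge t_l]$, this becomes an equality. The average is then within $1/(2n)$ of $h^*$ everywhere, so its squared loss exceeds that of $h^*$ by at most $1/n$. Hence the expected squared loss of $h$ exceeds that of $h^*$ by at most $3/n\le\eps$. Scores form a convex set and $h^*$ is the projection of $y$ onto it, so this excess is at least $\E(h-h^*)^2$.
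\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Unless one type $a$ is bad and the other type $b$ is good, a constant classifier is optimal. In the remaining case, use continuity to choose $\tau_i\in(0,1]$ so that the numbers
\[
\tilde p_{ij}=\min(p^a_{ij},\,p^b_{ij}/\tau_i)\quad(j\in[s]),\qquad\tilde p_{i*}=p^b_{i*}/\tau_i
\]
sum to $1$. Let $\tilde P$ be their product. Put $w_i(j)=\max\{0,\ln(p^b_{ij}/(\tau_ip^a_{ij}))\}$, with $w_i(*)=0$ and with $w_i(j)=0$ when $p^b_{ij}=0$.

The likelihood ratio of $P_b$ to $\tilde P$ is $\prod_i\tau_ie^{w_i(x_i)}$. So a threshold $f^*$ of $\sum_iw_i(x_i)$ maximizes $c_bP_b(f)+c_a\tilde P(f)$ over all classifiers. Infinite weights can be replaced by large finite ones.

The distribution $\tilde P$ is obtained from $P_a$ by erasing only values of weight zero. Hence $P_a(f)\ge\tilde P(f)$ for every truthful $f$, with equality for $f^*$. Since $c_a\le0$, the classifier $f^*$ maximizes $V_P$.
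\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Call $(a,b)$ an \emph{edge} if $a$ is bad, $b$ is good and $D_P(a,b)\le L$. Call $A\subseteq[r]$ \emph{closed} if $b\in A$ implies $a\in A$ for every edge $(a,b)$. A minimum cut finds a closed set $A$ that maximizes $c(A)=\sum_{a\in A}c_a$. Let $B$ be the set of its good types, and let $f=\max_{b\in B}g_b$.

We have $re^{-L/10}=\eps$. By Lemma~\ref{lem:pair}(i), $f$ accepts each type in $B$ with probability at least $1-\eps$, and each bad type outside $A$ with probability at most $\eps$. Hence $V_P(f)\ge c(A)-\eps$.

Let $f_T$ be an optimal truthful classifier for $\cD|_T$, and put $z_a=\E_TP_a(f_T)$. On every edge, Lemma~\ref{lem:pair}(ii) and Jensen's inequality give $z_b-z_a\le\sqrt{\theta L/(2\rho)}=\eps$. Replace $z_a$ by $\min(1,z_a+\eps)$ for each bad $a$. This lowers $\sum_ac_az_a$ by at most $\eps$, and makes every upper level set of $z$ closed. Integrating over the levels gives $\E_TV_P(f_T)\le c(A)+\eps\le V_P(f)+2\eps$.
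\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:three}]
Accept an applicant if she shows at least a $(1-\beta)/2$ fraction of the certificates in each subject. This rule is truthful, and its error is $\exp(-\Omega(k^{1/3}))$ by Hoeffding's inequality.

For linear rules, view data points as vectors in $\{0,1\}^k$. Draw $x$ and $x'$ independently from the two bad types. Swap their entries in each coordinate independently with probability $1/2$, obtaining $z$ and $z'$. Each of $z$ and $z'$ has the good type's distribution, and $z+z'=x+x'$. A linear rule that accepts both $z$ and $z'$ must therefore accept $x$ or $x'$. So the four error probabilities sum to at least $1$, and their average is the error of the rule.

Here each member of an {\sc HC} ensemble either rejects everyone or accepts exactly the holders of a fixed set of certificates. Let $w=2k^{1/4}$. The members that require more than $w$ certificates accept the good type with total probability at most $2^{k^{1/4}-w}=o(1)$. By withholding, either bad type can produce the distribution of a good applicant who has lost each certificate independently with probability $2\beta$. A given set of at most $w$ certificates survives this loss with probability at least $1-2\beta w=1-o(1)$. So each bad type is accepted with at least the good type's probability minus $o(1)$, and the error is at least $1/2-o(1)$.
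\end{proof}

\end{document}
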